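\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[title]{appendix}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\DeclareMathOperator{\osc}{osc}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\LL{\mathbb{L}}
\def\F{\mathcal{F}}
\def\I{\mathcal{I}}
\def\cB{\mathcal{B}}
\def\cL{\mathcal{L}}
\def\cM{\mathcal{M}}
\def\cY{\mathcal{Y}}

\begin{document}
\title{The vanishing discount limit for optimal switching and systems of
variational inequalities in a stationary environment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We let the discount factor tend to zero in the system of $m$ variational
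inequalities with interconnected obstacles that describes infinite horizon
optimal switching. Our main result is that the differences between the value
functions, which determine the optimal strategy, converge almost everywhere,
without passing to a subsequence, whenever the state process has an invariant
probability measure and the data are integrable. No ellipticity, dissipativity,
mixing or continuity of the data is needed. The limit solves an ergodic system
and is singled out by a selection principle. For bounded data, convergence holds
for all such systems if and only if the state process satisfies the linear
ergodic theorem. The proof rests on a pointwise ergodic theorem for convex
monotone operators, which also applies to Hamilton--Jacobi equations with an
arbitrary integrable stationary forcing.
\end{abstract}

\section{Introduction}
We are interested in the behaviour, as the discount factor $r>0$ tends to $0$, of
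the following system: for $i\in\I:=\{1,\dots,m\}$ and $x\in\R^k$,
\begin{equation}\label{PDE}
\min\Big\{v_r^i(x)-\max_{j\ne i}\big(v_r^j(x)-g_{ij}(x)\big),\;
rv_r^i(x)-\cL v_r^i(x)-f_i\big(x,v_r^1(x),\dots,v_r^m(x)\big)\Big\}=0 .
\end{equation}
Here $m\ge2$, and $\cL=\frac12\mathrm{Tr}(\sigma\sigma^\top D^2)+b\cdot D$ is the
generator of the possibly degenerate diffusion
\begin{equation}\label{SDE}
dX^x_t=b(X^x_t)\,dt+\sigma(X^x_t)\,dB_t,\qquad X_0^x=x,
\end{equation}
driven by a $d$-dimensional Brownian motion $B$. The probabilistic counterpart of
\eqref{PDE} is a system of reflected backward stochastic differential equations
(RBSDEs) with oblique reflection:
\begin{equation}\label{RBSDE}
\begin{cases}
\displaystyle e^{-rt}Y^i_t=\int_t^\infty e^{-rs}f_i(X^x_s,Y_s)\,ds
+K^i_\infty-K^i_t-\int_t^\infty e^{-rs}Z^i_s\,dB_s,\\[2mm]
\displaystyle Y^i_t\ge\max_{j\ne i}\big(Y^j_t-g_{ij}(X^x_t)\big),\qquad
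\int_0^\infty\Big(Y^i_t-\max_{j\ne i}\big(Y^j_t-g_{ij}(X^x_t)\big)\Big)dK^i_t=0 .
\end{cases}
\end{equation}
For the finite horizon theory see \cite{DHP,HM,HZ,HT}. The infinite horizon was
treated by El Asri \cite{El} and then by El Asri, Fakhouri and Ourkiya
\cite{EFO}, whose paper is our starting point. They link \eqref{PDE} and
\eqref{RBSDE} by the formula $v^i_r(x)=Y_0^i$, for generators that may also depend
on $Z^i$. Their arguments use a discount factor that is large compared with the
constants of the problem. We study the opposite regime.

To explain the question, think of a plant that earns $f_i(X_t)$ per unit of time
in mode $i$ and pays $g_{ij}(X_t)$ to pass from mode $i$ to mode $j$. A strategy
$a$ starting from $\zeta_0=i$ consists of stopping times
$0=\tau_0\le\tau_1\le\cdots$ tending to infinity and of
$\F_{\tau_n}$-measurable modes $\zeta_n\neq\zeta_{n-1}$. Writing $a_t=\zeta_n$ on
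$[\tau_n,\tau_{n+1})$, its payoff is
\begin{equation}\label{payoff}
J_r(x,a)=\E\Big[\int_0^\infty e^{-rt}f_{a_t}(X^x_t)\,dt
-\sum_{n\ge1}e^{-r\tau_n}g_{\zeta_{n-1}\zeta_n}(X^x_{\tau_n})\Big],
\end{equation}
and $v^i_r(x)=\sup_aJ_r(x,a)$. It is optimal to go from $i$ to $j$ when
$v_r^j-v_r^i$ reaches $g_{ij}$, so decisions depend only on the \emph{relative
values} $v_r^i-v_r^j$. Do these settle down as the manager becomes patient, or can
they keep oscillating with $r$? The values are of order $1/r$, so this concerns
the second term of their expansion. The limiting system may have many solutions,
and compactness alone would not answer the question.

Ergodic switching problems were solved by Menaldi, Perthame and Robin \cite{MPR}
for nondegenerate reflected diffusions, and by Bayraktar, Cosso and Pham
\cite{BCP} for dissipative ones. Convergence of the whole discounted family in the
absence of uniqueness was proved by Davini, Fathi, Iturriaga and Zavidovique
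\cite{DFIZ} for convex coercive Hamilton--Jacobi equations on compact manifolds.
Their theorem was extended to degenerate second order equations \cite{MT,IMT,CZ}
and to monotone systems \cite{DZ,IJ}. It fails without convexity \cite{Zi,Is}. In
all these works the dynamics may be controlled, but the discounted solutions are
equicontinuous and the ergodic equation has a continuous solution. For a general
diffusion \eqref{SDE} both properties fail, already for quasi-periodic motion.

Our main result (Theorem \ref{main}) needs neither of them. Suppose that $X$ has
an invariant probability measure $\mu$ and that the data are $\mu$-integrable. Then
\begin{equation}\label{conv}
\lim_{r\to0}\big(v_r^i-v_r^j\big)=u^i-u^j\qquad
\mu\text{-a.e. and in }L^1(\mu),\quad i,j\in\I,
\end{equation}
where $u$ and a scalar function $\kappa\in L^1(\mu)$ solve, in the sense of
Definition \ref{deferg}, the ergodic system
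\begin{equation}\label{ERG}
\min\Big\{u^i(x)-\max_{j\ne i}\big(u^j(x)-g_{ij}(x)\big),\;
\kappa(x)-\cL u^i(x)-f_i(x,u(x))\Big\}=0 .
\end{equation}
The function $\kappa$ takes the place of the usual ergodic constant. We also prove
the following.
\begin{itemize}
\item For ergodic $\mu$, the limit is the smallest supersolution of \eqref{ERG}
that has nonnegative mean under every optimal long run distribution of the modes
(Theorem \ref{selection}).
\item For continuous costs without free loops, the limit yields a solution of the
ergodic RBSDE. It also yields one strategy whose loss in \eqref{payoff} stays
bounded as $r\to0$ (Corollary \ref{strategy}).
\item The relative values converge for all bounded data if and only if the linear
ergodic theorem holds for $X$ (Theorem \ref{criterion}).
\end{itemize}
The hypotheses on the generators are that $f_i(x,y)$
\begin{itemize}
\item[(i)] is Lipschitz in $y$ and nondecreasing in $y^j$ for $j\neq i$, as in
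\cite{HM,EFO};
\item[(ii)] depends on $y$ only through the differences $y^j-y^i$;
\item[(iii)] is convex in $y$.
\end{itemize}
They hold trivially for \eqref{payoff}, and they also allow random changes of mode
with controlled intensities. Condition (ii) says that no further discount is hidden
in $f$. Appendix \ref{examples} shows that \eqref{conv} can fail without (iii), or
if the generators depend on the gradient, even linearly.

The main tool is a pointwise ergodic theorem for convex monotone operators
(Theorem \ref{nonlinear}), which to our knowledge is new. It requires compactness
only in the controlled variable, here the mode, and lets the environment be any
probability space. Its first step, averaging approximate solutions by convexity, is
borrowed from stochastic homogenization \cite{KRV,LS}. The decisive step replaces
the Mather measures used in \cite{DFIZ} by a test function built from finitely many
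discounted solutions. This is a nonlinear version of Garsia's proof of the maximal
ergodic lemma \cite{Ga}, applied to the lower limit itself in the manner of Keane
and Petersen \cite{KP}.

The paper is arranged as follows. Section 2 contains the assumptions and the notion
of solution. In Section 3 we solve \eqref{PDE} and \eqref{RBSDE} for every $r>0$.
Section 4 proves the nonlinear ergodic theorem, and Section 5 the results on the
limit $r\to0$. Appendix \ref{examples} collects counterexamples, and Appendix
\ref{HJ} treats randomly forced Hamilton--Jacobi equations.

\section{Assumptions and problem formulation}
For $y\in\R^m$ put $|y|=\max_i|y^i|$, $\max y=\max_iy^i$ and
$\osc y=\max_{i,j}(y^i-y^j)$. A scalar is identified with the vector whose
components all equal it. We write $f=(f_i)_{i\in\I}$, and $(\F_t)$ for the
augmented filtration of $B$.

\medskip\noindent\textbf{[H1]}: The functions $b$ and $\sigma$ are Lipschitz.

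\medskip\noindent\textbf{[H2]}: Each $f_i:\R^k\times\R^m\to\R$ is Borel, and
\begin{itemize}
\item[(i)] $|f_i(x,y)-f_i(x,y')|\le C|y-y'|$ for a constant $C>0$, and $f_i$ is
nondecreasing in $y^j$ for $j\neq i$;
\item[(ii)] $f_i(x,y+c)=f_i(x,y)$ for every scalar $c$;
\item[(iii)] $f_i(x,\cdot)$ is convex.
\end{itemize}

\noindent\textbf{[H3]}: (i) The costs $g_{ij}:\R^k\to[0,\infty)$, $i\ne j$, are
Borel.\\
(ii) They are continuous and satisfy the non-free loop condition:
$g_{i_1i_2}(x)+\dots+g_{i_pi_1}(x)>0$ for all $x$ and all distinct
$i_1,\dots,i_p$ with $p\ge2$.

\medskip
We assume [H1], [H2] and [H3](i) throughout. Condition [H3](ii) is used only for
RBSDEs and strategies. Set
\[
F(x)=|f(x,0)|,\qquad G(x)=\max_{i\ne j}g_{ij}(x),\qquad
R_r\varphi(x)=\E\int_0^\infty e^{-rt}\varphi(X^x_t)\,dt .
\]
The kernels $R_r$ commute and have the same null sets. They satisfy
\begin{equation}\label{res}
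R_r=R_\rho+(\rho-r)R_\rho R_r=\sum_{l\ge1}(\rho-r)^{l-1}R_\rho^{\,l},
\qquad 0<r<\rho .
\end{equation}

\noindent\textbf{[H4]}: There is a probability measure $\mu$ with $\mu R_1=\mu$,
and $F,G\in L^1(\mu)$.

\medskip
Every invariant law of $X$ satisfies $\mu R_1=\mu$, and \eqref{res} then gives
$r\mu R_r=\mu$ for all $r$. We call $\mu$ \emph{ergodic} if the solutions of
$R_1\varphi=\varphi$ in $L^1(\mu)$ are constant.

A \emph{reference measure} is a probability measure $\nu$ with $\nu R_1\ll\nu$.
Examples are $\mu$ and, for any point $x$, the measure
$\nu_x=\frac12(\delta_x+\delta_xR_1)$. Let $\cB_\nu$ be the space of $\nu$-classes
of real Borel functions $\varphi$ such that $R_r|\varphi|<\infty$ $\nu$-a.e.\ for
every $r>0$. By \eqref{res} it is stable under each $R_r$, and for
$v,\varphi\in\cB_\nu$ and $r,\rho>0$,
\begin{equation}\label{shift}
v=R_r\varphi\iff v=R_\rho\big(\varphi+(\rho-r)v\big).
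\end{equation}
Note that $L^1(\mu)\subset\cB_\mu$, and that $\varphi\in\cB_{\nu_x}$ as soon as
$R_r|\varphi|(x)<\infty$ for all $r$.

Since the data are only measurable, we define solutions by the usual penalization.
Let
\[
f^n_i(x,y)=f_i(x,y)+n\sum_{j\ne i}\big(y^j-g_{ij}(x)-y^i\big)^+ .
\]

\begin{definition}
Let $F\in\cB_\nu$, $h\in\cB_\nu^m$ and $r>0$. Let $V_r^n[h]\in\cB_\nu^m$ be the
solution of
\begin{equation}\label{pen}
v=R_r\big(f^n(\cdot,v)+h\big).
\end{equation}
The solution of \eqref{PDE} with generator $f+h$ is $V_r[h]:=\lim_nV^n_r[h]$. We
write $v_r=V_r[0]$.
\end{definition}

Section 3 shows that this is well defined and agrees with \eqref{RBSDE} and
\eqref{payoff}. Adding and subtracting $ru^i$ in \eqref{ERG} leads to the next
definition.

\begin{definition}\label{deferg}
Under {\rm[H4]}, a pair $(u,\kappa)\in L^1(\mu)^m\times L^1(\mu)$ solves
\eqref{ERG} if $u=V_r[ru-\kappa]$ $\mu$-a.e.\ for every $r>0$. It is a
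supersolution if $u\ge V_1[u-\kappa]$ $\mu$-a.e.
\end{definition}

\section{The discounted system and its relationship with RBSDEs}
The arguments of this section are standard. We give them because they are needed
for arbitrarily small $r$.

\begin{proposition}\label{basic}
Let $F,\varphi\in\cB_\nu$, $h,h'\in\cB_\nu^m$ and $r,\rho>0$. The following hold
$\nu$-a.e.
\begin{itemize}
\item[(i)] Equation \eqref{pen} has a unique solution. It is nondecreasing in $n$,
and $|V^n_r[h]|\le R_r(F+|h|)$.
\item[(ii)] The map $V_r$ is nondecreasing and convex, and
$V_r[h+\varphi]=V_r[h]+R_r\varphi$. Consequently
\begin{equation}\label{lip}
|V_r[h]-V_r[h']|\le R_r|h-h'|,\qquad \osc(V_r[h]-V_r[h'])\le R_r\osc(h-h').
\end{equation}
\item[(iii)] $V_r[h]=V_\rho\big[h+(\rho-r)V_r[h]\big]$.
\item[(iv)] $R_r\big((V_r[h]^j-g_{ij}-V_r[h]^i)^+\big)=0$ for $i\neq j$.
\end{itemize}
\end{proposition}

\begin{proof}
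Put $\beta=C+nm$ and $\Phi(x,y)=f^n(x,y)+\beta y$. Each $\Phi_i$ is convex and
nondecreasing in $y$, and $\Phi(x,y+c)=\Phi(x,y)+\beta c$. Hence
\begin{equation}\label{Phi}
\max\big(\Phi(x,y)-\Phi(x,y')\big)\le\beta\max(y-y').
\end{equation}
By \eqref{shift}, equation \eqref{pen} reads $v=R_{r+\beta}(\Phi(\cdot,v)+h)$.
Since $\sum_{l\ge1}(\beta R_{r+\beta})^l=\beta R_r$, the Picard iterates started
from $0$ converge to its unique solution in $\cB_\nu^m$. Each iterate is
nondecreasing and convex in $h$. Uniqueness and [H2](ii) give
$V^n_r[h+\varphi]=V^n_r[h]+R_r\varphi$. From $h\le h'+\max(h-h')$ we then get
$V_r^n[h]-V_r^n[h']\le R_r\max(h-h')$. Thus (ii) holds for $V_r^n$.

Any $z=R_r\psi$ with $\psi\in\cB^m_\nu$ equals $V_r^n[\psi-f^n(\cdot,z)]$. Apply
this to $z=V_r^{n+1}[h]$ and to the scalars $z=\pm R_r(F+|h|)$, for which
$f^n(\cdot,z)=f(\cdot,0)$. Monotonicity in $h$ gives (i), and (ii) follows by
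letting $n\to\infty$.

By \eqref{shift}, (iii) holds for $V^n$. It passes to the limit by \eqref{lip} for
$V^n_\rho$ and dominated convergence. Finally, (i) and \eqref{pen} bound
$nR_r\big((V^n_r[h]^j-g_{ij}-V^n_r[h]^i)^+\big)$ uniformly in $n$, so Fatou's lemma
gives (iv).
\end{proof}

The iteration does not depend on $\nu$. Taking $\nu=\nu_x$, we obtain a Borel
version of $V_r[h]$ that is defined at every $x$ such that $F,|h|\in\cB_{\nu_x}$.
We always use this version. By (iii), \eqref{lip} and (i),
\begin{equation}\label{contr}
|v_r-v_\rho|\le|\rho-r|\,R_\rho R_rF=|R_rF-R_\rho F|,
\end{equation}
so $r\mapsto v_r(x)$ is continuous.

Let $\cY_r$ be the class of adapted c\`adl\`ag processes $Y$ such that
$e^{-rt}Y_t$ is of class (D) and tends to $0$ a.s., and
$\E\int_0^\infty e^{-rt}|Y_t|\,dt<\infty$. In a solution $(Y,Z,K)$ of \eqref{RBSDE}
we require that $Y\in\cY_r$ be continuous, that $K$ be continuous and nondecreasing
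with $K_0=0$, and that the stochastic integrals be uniformly integrable
martingales. This class contains the square integrable solutions considered in
\cite{EFO}.

\begin{theorem}\label{FK}
Assume {\rm[H3](ii)}. Let $r>0$ and $F,|h|\in\cB_{\nu_x}$.
\begin{itemize}
\item[(i)] System \eqref{RBSDE} with generator $f+h$ has a unique solution. It
satisfies $Y_0=V_r[h](x)$, and $Y_t=V_r[h](X^x_t)$ for
$dt\otimes d\mathbb P$-a.e.\ $(t,\omega)$.
\item[(ii)] If $f$ does not depend on $y$, then $V_r[h]^i(x)$ is the maximum of
\eqref{payoff} with profits $f+h$. It is attained by the strategy that leaves its
current mode $l$ as soon as $Y^l=Y^j-g_{lj}(X^x)$ for some $j\neq l$, and goes to
the least such $j$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $X=X^x$. Call $Y\in\cY_r$ a \emph{majorant} if $Y^i\ge Y^j-g_{ij}(X)$ for
$i\neq j$ and each process
\[
e^{-rt}Y^i_t+\int_0^te^{-rs}\big(f_i(X_s,Y_s)+h^i(X_s)\big)ds
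\]
is a supermartingale. By integration by parts, this notion does not change if
$(r,f)$ is replaced by $(r+\beta,f+\beta y)$ with $\beta\ge0$. The increments of
the Doob--Meyer increasing process are just multiplied by $e^{-\beta t}$.

\smallskip\noindent\textbf{Step 1: Construction of a majorant.}
By the Markov property and the continuity of Brownian martingales, $V^n_r[h](X)$
and $R_r(F+|h|)(X)$ have continuous versions $Y^n$ and $\Psi$ in $\cY_r$. We have
$|Y^n|\le\Psi$, and $Y^n$ increases to a process $Y$. The continuous
supermartingales
\[
e^{-rt}Y^{n,i}_t-\int_0^te^{-rs}\big((F+|h|)(X_s)+C\Psi_s\big)ds
\]
increase with $n$. An increasing limit of right-continuous supermartingales is
c\`adl\`ag \cite[VI.18]{DM}, so $Y\in\cY_r$. By Proposition \ref{basic}(iv) the
constraints hold for a.e.\ $t$, hence for all $t$. Dominated convergence shows that
$Y$ is a majorant.

\smallskip\noindent\textbf{Step 2: $Y$ is the smallest majorant.}
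The penalty vanishes along any majorant $Y'$. By \eqref{Phi}, the process
$\delta=(\max(Y^n-Y'))^+$ therefore satisfies
\begin{equation}\label{gron}
\delta_t\le\beta\,\E\Big[\int_t^\infty e^{-(r+\beta)(s-t)}\delta_s\,ds
\,\Big|\,\F_t\Big].
\end{equation}
The function $\alpha(t)=e^{-rt}\E\delta_t$ is bounded, tends to $0$, and satisfies
$\alpha(t)\le\int_0^\infty\beta e^{-\beta s}\alpha(t+s)\,ds$. Iterating gives
$\alpha=0$. Hence $Y\le Y'$.

\smallskip\noindent\textbf{Step 3: $Y$ is a solution.}
We use the following fact \cite{EK}. The Snell envelope of a c\`adl\`ag reward of
class (D) is c\`adl\`ag, and its Doob--Meyer increasing process is carried by the
times at which the left limits of the envelope and of the reward agree. Put
$\rho=r+C$ and
\[
\psi=f(X,Y)+CY+h(X),\qquad
L^i=\max_{j\ne i}\big(Y^j-g_{ij}(X)\big)\vee(-\Psi-1).
\]
Let $e^{-\rho t}\hat Y^i_t+\int_0^te^{-\rho s}\psi^i_s\,ds$ be the Snell envelope
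of $e^{-\rho t}L^i_t+\int_0^te^{-\rho s}\psi^i_s\,ds$. Then $L\le\hat Y\le Y$.
Since $f+Cy$ is nondecreasing in $y$, the process $\hat Y$ is a majorant. So
$\hat Y=Y$ by Step 2.

Continuity follows as in \cite{DHP}. All jumps of $Y$ are negative. If
$\Delta Y^i_t<0$, then $Y^i_{t-}=L^i_{t-}$. As $Y^i\ge-\Psi$, this means that
$Y^i_{t-}=Y^j_{t-}-g_{ij}(X_t)$ for some $j\ne i$. The constraint at time $t$ gives
$\Delta Y^j_t\le\Delta Y^i_t<0$. Repeating the argument produces a loop of zero
cost, which is excluded. Thus $Y$ is continuous. The Doob--Meyer decomposition and
martingale representation now provide $K$ and $Z$.

\smallskip\noindent\textbf{Step 4: Verification and uniqueness.}
Let $Y$ now be any solution, let $\rho\ge r$, and put
$\psi=f(X,Y)+(\rho-r)Y+h(X)$. Start the strategy described in (ii) at time $t$ in
mode $i$. Its switching times cannot accumulate at a finite time $\tau$. Otherwise
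all the switches of some loop would occur infinitely often, and by continuity this
loop would be free at $X_\tau$.

For any strategy $a$ started at $(t,i)$, the process
\[
e^{-\rho s}Y_s^{a_s}+\int_t^se^{-\rho q}\psi_q^{a_q}\,dq
-\sum_{n\ge1,\,\tau_n\le s}e^{-\rho\tau_n}g_{\zeta_{n-1}\zeta_n}(X_{\tau_n}),
\qquad s\ge t,
\]
is a local martingale started from $e^{-\rho t}Y^i_t$, minus a nonnegative
nondecreasing process. The latter vanishes for the strategy of (ii). Localize, and
use monotone convergence for the costs. This gives
\[
e^{-\rho t}Y^i_t=\max_a\E\Big[\int_t^\infty e^{-\rho s}\psi_s^{a_s}\,ds
-\sum_{n\ge1}e^{-\rho\tau_n}g_{\zeta_{n-1}\zeta_n}(X_{\tau_n})\,\Big|\,\F_t\Big].
\]
With $\rho=r$ this proves (ii). With $\rho=r+C$ it shows that, for two solutions
$Y$ and $Y'$, the process $\delta=|Y-Y'|$ satisfies \eqref{gron} with $\beta=C$.
Hence $Y=Y'$, and $Y$ determines $Z$ and $K$.
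\end{proof}

\section{A nonlinear ergodic theorem}
In this section $(E,\mathcal E,\mu)$ is any probability space and $P$ is a Markov
kernel with $\mu P=\mu$. To deal with countably many null sets only, we let $r$ and
$\rho$ range over the rationals of $(0,1)$. Put
\[
A_r=r\sum_{n\ge0}(1-r)^nP^n .
\]
We use the ergodic theorem of Hopf, Dunford and Schwartz \cite{Kr} in its Abel
form: for $\varphi\in L^1(\mu)$,
\begin{equation}\label{hopf}
A_r\varphi\to\Pi\varphi\quad\text{a.e. and in }L^1(\mu)\text{ as }r\to0 .
\end{equation}
Here $\Pi$ is a positive linear operator that preserves constants and integrals,
and $P\Pi=\Pi P=\Pi$.

Let $S$ be a compact metric space and $\LL=L^1(\mu;C(S))$. For $w\in\LL$, the
quantities $\max w$, $\osc w$ and $|w|:=\max_s|w(s)|$ are taken over $s\in S$, so
they belong to $L^1(\mu)$. Elements of $L^1(\mu)$ are called \emph{scalars} and are
regarded as constant in $s$. Consider an operator $T:\LL\to\LL$ such that

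\medskip\noindent\textbf{[A]}: $T$ is nondecreasing and convex, and
$T(w+\varphi)=Tw+P\varphi$ for every scalar $\varphi$.

\medskip\noindent Then
\begin{equation}\label{nonexp}
Tw-Tw'\le P\max(w-w').
\end{equation}
In particular $T$ is nonexpansive on $\LL$. So for $h\in\LL$ the equation
\[
w=rh+(1-r)Tw
\]
has a unique solution $w_r[h]$. We write $w_r=w_r[0]$. We first need two comparison
results.

\begin{lemma}\label{comp}
Let $z\in\LL$ and let $\chi$ be a scalar. If $rh+(1-r)Tz\le z+r\chi$, then
$w_r[h]\le z+A_r\chi$. In particular $|w_r[h]-w_r[h']|\le A_r|h-h'|$.
\end{lemma}

\begin{proof}
By \eqref{nonexp}, the scalar $\delta=\max(w_r[h]-z)$ satisfies
$\delta\le r\chi+(1-r)P\delta$. Iterate this inequality.
\end{proof}

\begin{lemma}\label{key}
Let $w,z\in\LL$, let $\chi$ be a scalar and let $\varepsilon>0$. If
\[
Tw\le w\qquad\text{and}\qquad Tz\le z+\varepsilon(w+\chi),
\]
then $\limsup_{r\to0}\max(w_r-w)\le\Pi\chi$ a.e.
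\end{lemma}

\begin{proof}
For $r<\varepsilon$ put $z_r=w+\frac r\varepsilon(z-w)$. By convexity,
$Tz_r\le z_r+r(w+\chi)$. Therefore
\[
(1-r)Tz_r\le z_r+r\big((1-r)(w+\chi)-z_r\big)\le z_r+r(\chi+rN),
\qquad N:=\Big|w+\chi+\frac{z-w}{\varepsilon}\Big| .
\]
Lemma \ref{comp} gives $w_r\le z_r+A_r\chi+rA_rN$. Now apply \eqref{hopf}.
\end{proof}

\begin{theorem}\label{nonlinear}
Assume {\rm[A]}. Suppose that $\osc w_r\le G$ for all $r$ and some $G\in L^1(\mu)$,
and that for a.e.\ $x\in E$ the functions $w_r(x,\cdot)$ are equicontinuous on $S$.
Then there are a scalar $\kappa$ and $w\in\LL$ such that $Tw=w+\kappa$ and
\[
\Big|w_r-\frac{1-r}{r}A_r\kappa-w\Big|\longrightarrow0
\qquad\text{a.e. and in }L^1(\mu)\text{ as }r\to0 .
\]
\end{theorem}

When $S$ is finite, equicontinuity is automatic. When $E$ is a single point, the
theorem is a discrete time form of the convergence theorem of \cite{DFIZ}.

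\begin{proof}
\textbf{Step 1: Construction of $\kappa$.}
Fix $s_0\in S$ and put
\[
u_r=w_r-w_r(s_0),\qquad \kappa_r=w_r(s_0)-(1-r)Pw_r(s_0),\qquad M=|T0|+PG .
\]
Then $|u_r|\le G$, $|Tu_r|\le M$ and $(1-r)Tu_r=u_r+\kappa_r$. Evaluating at $s_0$
gives $|\kappa_r|\le M$. Moreover
\begin{equation}\label{approx}
|Tu_r-u_r-\kappa_r|\le rM,\qquad \int\kappa_r\,d\mu=r\int w_r(s_0)\,d\mu .
\end{equation}
By \eqref{nonexp} and \eqref{approx}, the scalar $\delta=\max(u_\rho-u_r)$
satisfies $\delta\le P\delta+\kappa_r-\kappa_\rho+(r+\rho)M$. Integrating,
\begin{equation}\label{means}
\int\kappa_\rho\,d\mu\le\int\kappa_r\,d\mu+(r+\rho)\int M\,d\mu .
\end{equation}

Let $(s_l)_{l\ge1}$ be dense in $S$ and let $\rho_n\to0$. The sequence
\[
\Big(\frac{\kappa_{\rho_n}}{1+M},\;
\Big(\frac{2^{-l}u_{\rho_n}(s_l)}{1+G}\Big)_{l\ge1}\Big),\qquad n\ge1,
\]
is bounded in the Hilbert space $L^2(\mu;\ell^2)$. By Mazur's lemma we can choose,
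for each $n$, a finite convex combination of the pairs
$(u_{\rho_p},\kappa_{\rho_p})$, $p\ge n$, so that these combinations converge a.e.\
at every $s_l$. By equicontinuity they converge uniformly on $S$ a.e., and by
domination they converge in $\LL\times L^1(\mu)$. Call the limit $(\bar u,\kappa)$.
Convexity of $T$, \eqref{approx} and \eqref{means} give
\begin{equation}\label{super}
T\bar u\le\bar u+\kappa,\qquad|\bar u|\le G,\qquad|\kappa|\le M,\qquad
\int\kappa\,d\mu\le\int\kappa_r\,d\mu+r\int M\,d\mu .
\end{equation}

\smallskip\noindent\textbf{Step 2: A bound for the normalized solutions.}
The operator $\tilde T=T-\kappa$ satisfies [A]. Denote its discounted solutions by
$\tilde w_r[h]$. Since $A_r\kappa=r\kappa+(1-r)PA_r\kappa$, we have
\[
\tilde w_r=w_r-\frac{1-r}{r}A_r\kappa .
\]
By \eqref{approx} and \eqref{super}, $\int\tilde w_r(s_0)\,d\mu\ge-2\int M\,d\mu$.

Put $z_r=\tilde w_r[\bar u]$. Lemma \ref{comp} gives $|z_r-\tilde w_r|\le A_rG$. It
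also gives $z_r\le\bar u$, because $\tilde T\bar u\le\bar u$. Hence
$\tilde Tz_\rho\le\bar u$, and for $r<\rho$,
\[
r\bar u+(1-r)\tilde Tz_\rho\le\rho\bar u+(1-\rho)\tilde Tz_\rho=z_\rho .
\]
So $z_r\le z_\rho$ by the same lemma. Thus $|\bar u-z_r|$ increases as $r$
decreases, and
\[
|\bar u-z_r|=\max(\bar u-z_r)\le2G+A_rG-\tilde w_r(s_0).
\]
The integral of the right side is bounded above uniformly in $r$. By monotone
convergence, $D:=G+\sup_r|\bar u-z_r|$ is integrable. We obtain
\begin{equation}\label{dom}
|\tilde w_r|\le D+A_rG .
\end{equation}

\smallskip\noindent\textbf{Step 3: The lower limit is a supersolution.}
Let $w=\liminf_{r\to0}\tilde w_r$, pointwise on $E\times S$. By \eqref{dom} and
equicontinuity, $w\in\LL$. The functions
\[
\eta_\rho=\inf_{r<\rho}(\tilde w_r+A_rG)\ge-D
\]
belong to $\LL$ and increase to $w+\Pi G$ as $\rho\downarrow0$. By Dini's theorem
and dominated convergence they converge in $\LL$. For $r<\rho$,
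\[
\tilde T\eta_\rho\le\tilde T(\tilde w_r+A_rG)=\frac{\tilde w_r}{1-r}+A_rPG .
\]
Take the lower limit as $r\to0$, and then let $\rho\to0$. This gives
$\tilde T(w+\Pi G)\le w+\Pi G$. As $P\Pi G=\Pi G$, we conclude that
\begin{equation}\label{liminf}
\tilde Tw\le w .
\end{equation}

\smallskip\noindent\textbf{Step 4: The upper limit does not exceed $w$.}
We construct a function $z$ to which Lemma \ref{key} applies. Enumerate the
rationals of $(0,1)$ as $r_1,r_2,\dots$ Fix a constant $c>0$ and an integer $n$,
and put
\[
y_l=\frac{\tilde w_{r_l}-w-c}{r_l},\qquad y=\min(0,y_1,\dots,y_n),\qquad
\varepsilon=\min_{l\le n}r_l,
\]
\[
z=w+\varepsilon y,\qquad q=\frac{\tilde Tz-w}{\varepsilon}.
\]
Since $z\le w$, inequality \eqref{liminf} gives $q\le0$. For $l\le n$ we also have
\[
z\le\Big(1-\frac{\varepsilon}{r_l}\Big)w
+\frac{\varepsilon}{r_l}\,(\tilde w_{r_l}-c).
\]
Monotonicity, convexity and \eqref{liminf} then give
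$q\le(\tilde T\tilde w_{r_l}-w-c)/r_l$. Multiply by $1-r_l$, and use $q\le0$ and
$(1-r_l)\tilde T\tilde w_{r_l}=\tilde w_{r_l}$:
\[
q\le(1-r_l)q\le\frac{\tilde w_{r_l}-(1-r_l)(w+c)}{r_l}=y_l+w+c .
\]
Therefore
\begin{equation}\label{garsia}
q\le\min\big(0,\;\min_{l\le n}y_l+w+c\big).
\end{equation}

Let $E_n$ be the set of $x\in E$ such that $\min_{l\le n}y_l(x,s)<0$ for every
$s\in S$. On $E_n$ we have $y=\min_{l\le n}y_l$, so \eqref{garsia} gives
$q\le y+w+c$. Off $E_n$ it gives $q\le y+(w+c)^+\le y+w+c+|w|$. In other words,
\[
\tilde Tz\le z+\varepsilon(w+\chi_n),\qquad
\chi_n:=c+|w|\,\mathbf 1_{E\setminus E_n}.
\]
Lemma \ref{key}, applied to $\tilde T$, yields
\[
\limsup_{r\to0}\max(\tilde w_r-w)\le c+\Pi\big(|w|\mathbf 1_{E\setminus E_n}\big).
\]
By the definition of $w$, for a.e.\ $x$ the open sets $\{s:y_l(x,s)<0\}$, $l\ge1$,
cover $S$. By compactness $E_n$ increases to a set of full measure, so the last
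term tends to $0$ in $L^1(\mu)$. As $c$ is arbitrary,
$\limsup_{r\to0}\tilde w_r\le w$.

Thus, for a.e.\ $x$, $\tilde w_r(x,\cdot)$ tends to $w(x,\cdot)$ pointwise, and by
equicontinuity uniformly. By \eqref{dom} and \eqref{hopf} the convergence also
holds in $\LL$. Letting $r\to0$ in $\tilde w_r=(1-r)\tilde T\tilde w_r$ gives
$Tw=w+\kappa$.
\end{proof}

\section{The vanishing discount limit of the system \eqref{PDE}}
System \eqref{ERG} has many solutions in general. If $f=0$ and $g_{ij}=1$, every
constant vector $u$ with $\osc u\le1$ is a solution, with $\kappa=0$. We first show
that for ergodic $\mu$ the relative values never have more degrees of freedom than
in this example.

\begin{proposition}\label{size}
Assume {\rm[H4]} with $\mu$ ergodic. If $(u,\kappa)$ and $(u',\kappa')$ solve
\eqref{ERG}, then $\osc(u-u')$ is a.e.\ constant. With this constant as distance,
the set of solutions $u$ modulo scalar functions is isometric to a bounded subset
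of the $(m-1)$-dimensional space $(\R^m/\R,\osc)$.
\end{proposition}

\begin{proof}
By \eqref{lip}, $\delta=\osc(u-u')$ satisfies $\delta\le R_1\delta$. Both sides
have the same integral, so $\delta=R_1\delta$, and $\delta$ is constant. The set of
solutions is separable, since $L^1(\mu)$ is. For a.e.\ $x$, evaluation at $x$ is an
isometry on a countable dense subset. By Proposition \ref{basic}(iv) it takes its
values in $\{\osc y\le G(x)\}$. Extend it by continuity.
\end{proof}

We now come to the main result. Here $\Pi$ is the operator of \eqref{hopf} for
$P=R_1$.

\begin{theorem}\label{main}
Assume {\rm[H1]}, {\rm[H2]}, {\rm[H3](i)} and {\rm[H4]}. Then \eqref{ERG} has a
solution $(u,\kappa)$ such that
\[
v_r-R_r\kappa\longrightarrow u\qquad
\mu\text{-a.e. and in }L^1(\mu)\text{ as }r\to0 .
\]
In particular, in the same sense, $rv^i_r\to\Pi\kappa$ and
$v_r^i-v_r^j\to u^i-u^j$ for all $i,j\in\I$.
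\end{theorem}

\begin{proof}
Take $E=\R^k$, $S=\I$, $P=R_1$ and $T=V_1$. By Proposition \ref{basic}(i) and (ii),
$T$ maps $L^1(\mu)^m$ into itself and satisfies [A]. By (iii),
$v_r=T((1-r)v_r)$, so $w_r=(1-r)v_r$. Integrating (iv) against $\mu$ gives
$\osc v_r\le G$ a.e. Hence Theorem \ref{nonlinear} applies and provides $w$ and
$\kappa$.

By \eqref{res}, $A_r\kappa=r\kappa+(1-r)rR_r\kappa$. So $rR_r\kappa\to\Pi\kappa$,
and
\[
v_r-R_r\kappa=\frac1{1-r}\Big(w_r-\frac{1-r}rA_r\kappa\Big)+\kappa-rR_r\kappa
\longrightarrow u:=w+\kappa-\Pi\kappa
\]
along the rationals. By \eqref{contr}, the left side is continuous in $r$, both in
$L^1(\mu)$ and at a.e.\ point. So the convergence holds along the reals. Finally,
\[
V_1[u-\kappa]=T(w-\Pi\kappa)=w+\kappa-\Pi\kappa=u,
\]
and Proposition \ref{basic}(iii) gives $u=V_r[ru-\kappa]$ for every $r>0$.
\end{proof}

This proof, like that of Proposition \ref{basic}, uses the diffusion only through
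\eqref{res}. The theorem therefore holds for any measurable Markov process with an
invariant probability measure, including processes with jumps or with an infinite
dimensional state space.

We next identify the limit. For $h\in L^1(\mu)^m$, Theorem \ref{main} applied to
$f+h$ shows that the optimal long run average profit
\[
\lambda(h)=\lim_{r\to0}r\int V_r[h]^1\,d\mu
\]
exists. By Proposition \ref{basic}(ii), $\lambda$ is convex and
$\lambda(h)-\lambda(h')\le\int\max(h-h')\,d\mu$. Write
$\langle p,h\rangle=\int\sum_ip^ih^i\,d\mu$, and let
\[
\cM=\big\{p\in L^\infty(\mu)^m:\ \lambda(h)\ge\lambda(0)+\langle p,h\rangle
\text{ for all }h\in L^1(\mu)^m\big\}
\]
be the subdifferential of $\lambda$ at $0$. Its elements satisfy $p^i\ge0$ and
$\sum_ip^i=1$. They play the role of the Mather measures of \cite{DFIZ}: one may
think of $p^i(x)$ as the optimal long run probability of mode $i$ in state $x$.

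\begin{theorem}\label{selection}
Let $(u,\kappa)$ be as in Theorem \ref{main}, and let $\mu$ be ergodic. Then $u$ is
the smallest $w\in L^1(\mu)^m$ such that $(w,\kappa)$ is a supersolution of
\eqref{ERG} and $\langle p,w\rangle\ge0$ for all $p\in\cM$.
\end{theorem}

\begin{proof}
Put $\bar v_r=V_r[-\kappa]=v_r-R_r\kappa$. Proposition \ref{basic}(iii) gives
$\bar v_r=V_\rho[-\kappa-r\bar v_r+\rho\bar v_r]$. Hence
\[
\big|V_\rho[-r\bar v_r]-R_\rho\kappa-\bar v_r\big|\le\rho R_\rho|\bar v_r| .
\]
Multiply by $\rho$, integrate, and let $\rho\to0$. We get
$\lambda(-r\bar v_r)=\int\kappa\,d\mu=\lambda(0)$. So
$\langle p,\bar v_r\rangle\ge0$ for $p\in\cM$, and in the limit
$\langle p,u\rangle\ge0$.

Now let $w$ have the two stated properties. The operator $T'z=V_1[z-\kappa]$
satisfies [A] and $T'w\le w$. Its discounted solutions are $(1-r)\bar v_r$, which
tend to $u$. Theorem \ref{main} for the generator $f-\varepsilon w$ provides a pair
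$(u_\varepsilon,\kappa_\varepsilon)$ with
\[
u_\varepsilon=V_1[u_\varepsilon-\kappa_\varepsilon-\varepsilon w],\qquad
\int\kappa_\varepsilon\,d\mu=\lambda(-\varepsilon w).
\]
Then $z=u_\varepsilon-\kappa_\varepsilon-\varepsilon w+\kappa$ satisfies
$T'z=z+\varepsilon w+\kappa_\varepsilon-\kappa$. By Lemma \ref{key} and ergodicity,
\[
u\le w+\frac{\lambda(-\varepsilon w)-\lambda(0)}{\varepsilon}.
\]
Since $\lambda$ is convex and continuous on $L^1(\mu)^m$, the quotient tends to
$\max_{p\in\cM}\langle p,-w\rangle\le0$ as $\varepsilon\downarrow0$.
\end{proof}

\begin{corollary}\label{strategy}
In the setting of Theorem \ref{main}, assume also {\rm[H3](ii)}. For $\mu$-a.e.\
$x$ there is a continuous adapted process $Y$, equal to $u(X^x)$
$dt\otimes d\mathbb P$-a.e., which solves the ergodic RBSDE
\[
Y^i_t=Y^i_{t'}+\int_t^{t'}\big(f_i(X^x_s,Y_s)-\kappa(X^x_s)\big)ds
+K^i_{t'}-K^i_t-\int_t^{t'}Z^i_s\,dB_s,\qquad t\le t'<\infty,
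\]
together with the second line of \eqref{RBSDE}. If $f$ does not depend on $y$, the
strategy $a^*$ obtained from $Y$ and the initial mode $i$ as in Theorem
\ref{FK}(ii) satisfies
\[
0\le v_r^i(x)-J_r(x,a^*)\le rR_rG(x)\qquad\text{for every }r>0 .
\]
The right side tends to $\Pi G(x)<\infty$ as $r\to0$.
\end{corollary}

\begin{proof}
A $\mu$-null set is $\nu_x$-null for $\mu$-a.e.\ $x$. So for $\mu$-a.e.\ $x$ the
functions $F,G,|u|,\kappa$ belong to $\cB_{\nu_x}$, and the relations
$u=V_1[u-\kappa]$ and $\osc u\le G$ hold $\nu_x$-a.e. By Proposition
\ref{basic}(iii), $u=V_r[ru-\kappa]$ $\nu_x$-a.e.\ for all $r$.

Apply Theorem \ref{FK} with $h=ru-\kappa$. The resulting $Y$ is continuous and
equals $u(X^x)$ a.e., so it does not depend on $r$. Removing the discount by
integration by parts gives the ergodic equation. The strategy $a^*$ is optimal for
the profits $f+ru-\kappa$. Hence, for any strategy $a$,
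\[
J_r(x,a)-J_r(x,a^*)\le
\E\int_0^\infty re^{-rt}\big(u^{a^*_t}-u^{a_t}\big)(X^x_t)\,dt\le rR_rG(x).
\qedhere
\]
\end{proof}

Finally, we determine exactly for which state processes the relative values
converge. If $F$ and $G$ are bounded, $v_r$ is defined at every point.

\begin{theorem}\label{criterion}
Let $\nu$ be a reference measure. The following are equivalent.
\begin{itemize}
\item[(a)] For every $m$ and all data satisfying {\rm[H2]} and {\rm[H3](i)} with
$F$ and $G$ bounded, the differences $v_r^i-v_r^j$ converge $\nu$-a.e.\ as $r\to0$.
\item[(b)] For every bounded Borel function $\varphi$, $rR_r\varphi$ converges
$\nu$-a.e.\ as $r\to0$.
\end{itemize}
In particular, if $rR_r\varphi$ converges everywhere for every bounded Borel
$\varphi$, as it does for a positive Harris recurrent process, then the convergence
in {\rm(a)} holds at every point.
\end{theorem}

\begin{proof}
For bounded $\varphi$, identity \eqref{res} gives
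\begin{equation}\label{cob}
\psi_r:=R_r(\varphi-R_1\varphi)=R_1\varphi-rR_rR_1\varphi
=R_1\varphi-rR_r\varphi+r\psi_r,\qquad|\psi_r|\le2\|\varphi\|_\infty .
\end{equation}

Assume (a). Take $m=2$, $f_1=\varphi-R_1\varphi$, $f_2=0$ and
$g_{12}=g_{21}=2\|\varphi\|_\infty+1$. Then $(\psi_r,0)$ solves \eqref{pen} with
$h=0$ for every $n$. So $v_r^1-v_r^2=\psi_r$, and \eqref{cob} gives (b).

Assume (b). The probability measures $r\nu R_r$ converge on every Borel set. By the
Vitali--Hahn--Saks--Nikodym theorem their limit $\mu$ is a probability measure.
Since $r\psi_r\to0$ uniformly, $\mu R_1=\mu$. Thus [H4] holds.

At every point $v_r=V_1[(1-r)v_r]$. For $r\le1$, \eqref{lip} and Proposition
\ref{basic}(iv) give
\[
\osc v_r\le\osc v_1+R_1\osc v_r\le2\|F\|_\infty+\|G\|_\infty .
\]
So $\delta=\limsup_{r,\rho\to0}\osc(v_r-v_\rho)$ is bounded, and it is Borel by
\eqref{contr}. By \eqref{lip} and Fatou's lemma, $\delta\le R_1\delta$ everywhere.
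By \eqref{res}, $\delta\le rR_r\delta$ for $r<1$. Integrate against $\nu$ and let
$r\to0$. We obtain $\int\delta\,d\nu\le\int\delta\,d\mu$, and the right side
vanishes by Theorem \ref{main}. This proves (a).

For the last assertion take $\nu=\nu_x$.
\end{proof}

\section{Conclusion}
For convex systems \eqref{PDE}, the relative values converge as the discount
vanishes under the same condition on the state process as linear averages do. The
limit solves an ergodic system and an ergodic RBSDE, and it is described by a
selection principle.

We leave two questions open. The first is whether the relative values of the finite
horizon system of \cite{HM} converge, as the horizon grows, whenever the semigroup
of $X$ converges strongly in $L^1(\mu)$. The second concerns the bilateral obstacles
proposed in \cite{EFO}. For zero-sum switching games the operator $T$ is no longer
convex, and Example 4 below shows that monotonicity alone cannot suffice. It would
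be interesting to know for which games a limit exists.

\begin{appendices}
\section{Counterexamples}\label{examples}
\noindent\textbf{Example 1: $\kappa$ cannot be taken constant.}
Let $k=4$, $\sigma=0$ and $b(x)=(-x_2,x_1,-\alpha x_4,\alpha x_3)$ with $\alpha$
irrational. Let $\mu$ be the uniform measure on the product of the two unit
circles, with angular coordinates $\theta$. Choose nonzero $n_l\in\mathbb Z^2$,
distinct up to sign, with $|n_l\cdot(1,\alpha)|\le4^{-l}$. Let all the $f_i$ be
equal to a bounded continuous extension $\varphi$ of
$\sum_{l\ge1}2^{-l}\cos(n_l\cdot\theta)$. Then $v_r^i=R_r\varphi$, and its Fourier
coefficient at $n_l$ has modulus at least $2^{-l-1}/(r+4^{-l})$. Hence
$\inf_{c\in\R}\|v^i_r-c\|_{L^1(\mu)}\to\infty$ as $r\to0$. In particular the $v_r$
are not equicontinuous.

\medskip\noindent\textbf{Example 2: Recurrence and ellipticity are not enough.}
Let $X$ be a one-dimensional Brownian motion and $\psi(x)=\sin\log\log(3+x^2)$.
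Take $m=2$, $f_1=-\cL\psi$, $f_2=0$ and $g_{12}=g_{21}=2$. These data are smooth
and bounded, and $v_r=(\psi-rR_r\psi,0)$. By Brownian scaling,
$rR_r\psi(x)-\sin\log\log(1/r)\to0$. So $v_r^1-v_r^2$ converges at no point.

\medskip\noindent\textbf{Example 3: The generators cannot depend on the gradient.}
Let $k=1$, $\sigma=1$ and $b(x)=-\tanh x$, so that $X$ has an invariant probability
measure. With $\psi$ and $g$ as in Example 2, take
\[
f_1(x,z)=-\cL\psi(x)-2\psi'(x)+2z,\qquad f_2(x,z)=2z,
\]
where $z$ stands for $Dv^i$ in the $i$-th equation. This is \eqref{PDE} for the
diffusion $\hat X$ with drift $2-\tanh x$. Its solution is
$(\psi-r\hat R_r\psi,0)$, where $\hat R_r$ is the resolvent of $\hat X$. Since
$\hat X_t/t\to1$ a.s., we have $r\hat R_r\psi(x)-\sin\log\log(1/r^2)\to0$. Again
the relative values converge at no point.

\medskip\noindent\textbf{Example 4: Convexity cannot be dropped.}
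We adapt the idea of \cite{Zi,Is}. The function $\omega(t)=t(2+\sin\log|t|)$, with
$\omega(0)=0$, is increasing and Lipschitz. Let $m=3$, $g_{ij}=2$ and
\[
f_1=1+y^2-y^1,\qquad f_2=\omega(y^1-y^2-1),\qquad f_3=0 .
\]
Conditions [H2](i) and (ii) hold, and they suffice to define $v_r$. For
$t\in(-1,0)$ put
\[
r=-\frac{t+\omega(t)}{1+t},\qquad
y=\Big(-\frac tr,\;\frac{\omega(t)}r,\;0\Big).
\]
Then $y^1-y^2-1=t$, $ry=f(y)$ and $|y|\le1$. Hence $v_r=y$. As $t\uparrow0$ we have
$r\to0$, while
\[
v_r^1-v_r^3=\frac{1+t}{3+\sin\log|t|}
\]
has lower limit $1/4$ and upper limit $1/2$.

\section{Hamilton--Jacobi Equations with Stationary Forcing}\label{HJ}
Theorem \ref{nonlinear} also applies when the mode is a continuous variable. Let
$(\theta_t)$ be a measurable measure-preserving flow on a probability space
$(E,\mathcal E,\mu)$. Let $S=\R^N/\mathbb Z^N$ and $h\in\LL=L^1(\mu;C(S))$. Define
\[
W_r[h](x,s)=\sup_{\gamma_0=s}\int_0^\infty e^{-rt}
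\Big(h(\theta_tx,\gamma_t)-\tfrac12|\dot\gamma_t|^2\Big)dt,
\]
where $\gamma$ ranges over the locally $H^1$ curves in $S$, and lengths in $S$ are
Euclidean. The function $(t,s)\mapsto W_r[h](\theta_tx,s)$ is the variational
solution of
\[
rW-\partial_tW-\tfrac12|D_sW|^2=h(\theta_tx,s).
\]
After time reversal, $-D_sW$ is the velocity field of the forced Burgers equation
with friction $r$. Without friction, the stationary velocity field with a given mean
is unique when the forcing is independent in time and nondegenerate
\cite{EKMS,IK}. Uniqueness fails for general stationary forcing. The next result
shows that vanishing friction still selects a limit.

\begin{theorem}
For every $h\in\LL$ and $\mu$-a.e.\ $x$, the functions
$W_r[h](x,\cdot)-W_r[h](x,0)$ converge uniformly on $S$ as $r\to0$.
\end{theorem}

\begin{proof}
Put $R_r\varphi(x)=\int_0^\infty e^{-rt}\varphi(\theta_tx)\,dt$. We work on the
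invariant set of full measure where $t\mapsto|h|(\theta_tx)$ is locally integrable
and $R_r|h|<\infty$ for all $r$. There $|W_r[h]|\le R_r|h|$. The supremum may be
restricted to a countable family of piecewise linear, eventually constant curves,
so it is measurable in $x$.

Let $r\le1$ and $M(x)=\int_0^1|h|(\theta_tx)\,dt$. Take a curve $\gamma$ whose
payoff is within $1$ of the supremum. Replacing it on $[0,1]$ by a shortest
geodesic with the same endpoints shows that
$\int_0^1|\dot\gamma_t|^2dt\le e(N+4M+2)$. Comparing $\gamma$ with
$\gamma_t+(1-t)^+\xi$, where $|\xi|\le\sqrt N$, we get
\[
W_r[h](x,s)-W_r[h](x,s+\xi)\le C_N(1+M(x))|\xi|
+\int_0^1\varpi(\theta_tx,|\xi|)\,dt .
\]
Here $\varpi(x,\cdot)\le2|h|(x)$ is the modulus of continuity of $h(x,\cdot)$. So
the functions $W_r[h](x,\cdot)$, $r\le1$, are equicontinuous, and their
oscillations have a common integrable bound. In particular $Tw=W_1[h+w]$ maps $\LL$
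into itself. As a supremum of nondecreasing affine maps, it satisfies [A] with
$P=R_1$.

By dynamic programming, for every curve $\gamma$ from $s$ and every $t$,
\[
\int_0^te^{-rq}\Big(h(\theta_qx,\gamma_q)-\tfrac12|\dot\gamma_q|^2\Big)dq
+e^{-rt}W_r[h](\theta_tx,\gamma_t)\le W_r[h](x,s).
\]
If $\gamma$ is $\varepsilon$-optimal, the two sides differ by at most $\varepsilon$
for all $t$. For $\rho>r$, integrate against $(\rho-r)e^{-(\rho-r)t}dt$. This gives
\[
W_r[h]=W_\rho\big[h+(\rho-r)W_r[h]\big].
\]
As in \eqref{contr}, it follows that $W_r[h](x,\cdot)$ is continuous in $r$. Taking
$\rho=1$ shows that the discounted solutions of $T$ are $w_r=(1-r)W_r[h]$. Theorem
\ref{nonlinear} now gives the result.
\end{proof}
\end{appendices}

\begin{thebibliography}{99}
\bibitem{BCP} E. Bayraktar, A. Cosso, H. Pham, Ergodicity of robust switching
control and nonlinear system of quasi-variational inequalities, \emph{SIAM J.
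Control Optim.} 55 (2017).
\bibitem{CZ} Q. Chen, Z.-X. Zhu, A new selection problem for degenerate viscous
Hamilton--Jacobi equations, arXiv:2605.12996.
\bibitem{DFIZ} A. Davini, A. Fathi, R. Iturriaga, M. Zavidovique, Convergence of
the solutions of the discounted Hamilton--Jacobi equation, \emph{Invent. Math.} 206
(2016).
\bibitem{DZ} A. Davini, M. Zavidovique, Convergence of the solutions of discounted
Hamilton--Jacobi systems, \emph{Adv. Calc. Var.} 14 (2021).
\bibitem{DM} C. Dellacherie, P.-A. Meyer, \emph{Probabilities and Potential B},
North-Holland, 1982.
\bibitem{DHP} B. Djehiche, S. Hamad\`ene, A. Popier, A finite horizon optimal
multiple switching problem, \emph{SIAM J. Control Optim.} 48 (2009).
\bibitem{EKMS} W. E, K. Khanin, A. Mazel, Ya. Sinai, Invariant measures for Burgers
equation with stochastic forcing, \emph{Ann. of Math.} 151 (2000).
\bibitem{El} B. El Asri, Optimal multi-modes switching problem in infinite horizon,
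\emph{Stoch. Dyn.} 10 (2010).
\bibitem{EFO} B. El Asri, I. Fakhouri, N. Ourkiya, Stochastic optimal switching and
systems of variational inequalities with interconnected obstacles,
arXiv:2112.10881.
\bibitem{EK} N. El Karoui, Les aspects probabilistes du contr\^ole stochastique,
Lecture Notes in Math. 876, Springer, 1981.
\bibitem{Ga} A. Garsia, A simple proof of E. Hopf's maximal ergodic theorem,
\emph{J. Math. Mech.} 14 (1965).
\bibitem{HM} S. Hamad\`ene, M.-A. Morlais, Viscosity solutions of systems of PDEs
with interconnected obstacles and switching problem, \emph{Appl. Math. Optim.} 67
(2013).
\bibitem{HZ} S. Hamad\`ene, J. Zhang, Switching problem and related system of
reflected backward SDEs, \emph{Stochastic Process. Appl.} 120 (2010).
\bibitem{HT} Y. Hu, S. Tang, Multi-dimensional BSDE with oblique reflection and
optimal switching, \emph{Probab. Theory Related Fields} 147 (2010).
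\bibitem{Is} H. Ishii, The vanishing discount problem for monotone systems of
Hamilton--Jacobi equations: a counterexample to the full convergence,
arXiv:2202.02507.
\bibitem{IJ} H. Ishii, L. Jin, The vanishing discount problem for monotone systems
of Hamilton--Jacobi equations. Part 2: nonlinear coupling, \emph{Calc. Var. Partial
Differential Equations} 59 (2020).
\bibitem{IMT} H. Ishii, H. Mitake, H. V. Tran, The vanishing discount problem and
viscosity Mather measures. Part 1: the problem on a torus, \emph{J. Math. Pures
Appl.} 108 (2017).
\bibitem{IK} R. Iturriaga, K. Khanin, Burgers turbulence and random Lagrangian
systems, \emph{Comm. Math. Phys.} 232 (2003).
\bibitem{KP} M. Keane, K. Petersen, Easy and nearly simultaneous proofs of the
ergodic theorem and maximal ergodic theorem, IMS Lecture Notes Monogr. Ser. 48
(2006).
\bibitem{KRV} E. Kosygina, F. Rezakhanlou, S. R. S. Varadhan, Stochastic
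homogenization of Hamilton--Jacobi--Bellman equations, \emph{Comm. Pure Appl.
Math.} 59 (2006).
\bibitem{Kr} U. Krengel, \emph{Ergodic Theorems}, de Gruyter, 1985.
\bibitem{LS} P.-L. Lions, P. E. Souganidis, Stochastic homogenization of
Hamilton--Jacobi and ``viscous''-Hamilton--Jacobi equations with convex
nonlinearities --- revisited, \emph{Commun. Math. Sci.} 8 (2010).
\bibitem{MPR} J.-L. Menaldi, B. Perthame, M. Robin, Ergodic problem for optimal
stochastic switching, \emph{J. Math. Anal. Appl.} 147 (1990).
\bibitem{MT} H. Mitake, H. V. Tran, Selection problems for a discount degenerate
viscous Hamilton--Jacobi equation, \emph{Adv. Math.} 306 (2017).
\bibitem{Zi} B. Ziliotto, Convergence of the solutions of the discounted
Hamilton--Jacobi equation: a counterexample, \emph{J. Math. Pures Appl.} 128
(2019).
\end{thebibliography}
\end{document}
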